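\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\BS}{\mathsf{BSize}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Att}{\mathsf{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adversarial Risk with Sublinearly Many Queries:\\ Optimal Attacks for the Uniform and All Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diochnos, Mahloujifar and Mahmoody showed that the error of any classifier on uniform $n$-bit instances can be raised from $0.01$ to $0.5$ by changing $1.17\sqrt n$ bits, for large $n$. More generally, they bounded the adversarial risk at every radius by the size of a Hamming ball. Their adversary knows the whole error region. Later attacks use polynomially many queries to it.

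We show that the same bound is attained, at all radii simultaneously and up to any fixed additive error, by an efficient attack that makes only $O(n/\log n)$ queries. The attack works with the same constants for every product distribution over any alphabets. The query bound is optimal: with $o(n/\log n)$ queries and $O(\sqrt n)$ changes, no attack can guarantee any constant increase of the risk. It follows that raising the risk from one constant to another with $r\le n/2$ changes takes $\Theta\big((n/r)^2/\log(n/r)\big)$ queries, as soon as $r$ exceeds the information-theoretic threshold by any fixed factor greater than one.
\end{abstract}

\section{Introduction}

A classifier that is accurate on random instances may still fail on slightly modified ones \cite{SZS}. In high dimension this can be unavoidable. Suppose that a hypothesis $h$ disagrees with the ground truth $c$ on a fraction $\mu$ of $\{0,1\}^n$, and write
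\[
\mu=\BS(k,\lambda):=2^{-n}\Big(\sum_{i<k}\binom ni+\lambda\binom nk\Big),\qquad 0\le\lambda<1 .
\]
The main theorem of Diochnos, Mahloujifar and Mahmoody \cite[Section 4]{DMM}, derived from Harper's inequality \cite{Har66}, says that a uniform instance is within Hamming distance $r$ of a misclassified one with probability
\begin{equation}\label{eq:dmm}
\Risk^{\mathrm{ER}}_r(h,c)\ \ge\ \BS(k+r,\lambda).
\end{equation}
For fixed $\mu$ the right side is $\Phi(\Phi^{-1}(\mu)+2r/\sqrt n)+o(1)$, where $\Phi$ is the standard normal distribution function.

\paragraph{Our general goal.}
Hamming balls give equality in \eqref{eq:dmm}, so the room for improvement lies in what the adversary needs. The theorem asserts only that a nearby mistake exists, and \cite{DMM} asked for efficient attacks achieving its bound. We determine how many times an adversary must test the classifier in order to achieve it.

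\paragraph{Related previous work.}
Bounds of order $\sqrt n$ for all product distributions were obtained in \cite{MDM} from concentration of measure. Vertex isoperimetry over large alphabets had been studied by Harper \cite{Har99}. Mahloujifar and Mahmoody \cite{MM} gave polynomial-time attacks that use a membership oracle for the error region. Etesami, Mahloujifar and Mahmoody \cite{EMM} made the number of changes optimal up to a constant factor, also for small $\mu$, and proved exponential lower bounds for non-adaptive attacks and for attacks that query only near the instance. Beigi et al.\ \cite{BEMN} treated the Gaussian measure with Euclidean distance.

The closest work is that of Etesami, Gao, Mahloujifar and Mahmoody \cite{EGMM}, whose polynomial-time online attack attains the Hamming ball bound for uniform bits. All of these algorithms pass through the coordinates one at a time and use fresh queries at each, so their query bounds are at least linear in $n$. G{\l}uch and Urbanke \cite{GU} proved query lower bounds in a different model, where the adversary must output a Euclidean perturbation for all instances at once.

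\paragraph{Discussion.}
Our results concern a fixed accuracy $\eps$, initial risk at least $\eps$, and large $n$. The constant in the query bound is large. We do not recover the exact finite form of \eqref{eq:dmm}, and our attack, unlike that of \cite{EGMM}, is not online.

\subsection{Our Contribution and Results}

\paragraph{Attaining the isoperimetric bound with $O(n/\log n)$ queries.}
Our main result, Theorem~\ref{thm:upper}, is an attack that makes $O(n/\log n)$ queries and finds a misclassified point within distance $r$ with probability at least $\Phi(\Phi^{-1}(\mu)+2r/\sqrt n)-\eps$, for all $r$. It applies to any product distribution, from which it needs only constantly many samples.

\paragraph{The trade-off between queries and perturbations.}
Theorem~\ref{thm:lower} shows that this query bound cannot be improved, even for uniform bits. Together the theorems give the query complexity up to a constant factor for larger radii as well (Corollary~\ref{cor:trade}). Table~\ref{tab} gives examples.

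\begin{table}[ht]
\centering
\caption{Bounds for initial risk $0.01$ and large $n$. For uniform bits and an adversary with full knowledge, the first two radii are those of \cite{DMM}.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|}\hline
Adversarial goal & Changes allowed & Queries necessary and sufficient\\\hline
Risk $0.50$ & $1.17\sqrt n$ & $\Theta(n/\log n)$\\
Risk $0.99$ & $2.34\sqrt n$ & $\Theta(n/\log n)$\\
Risk $0.99$ & $r\in[2.34\sqrt n,\,n/2]$ & $\Theta\big((n/r)^2/\log(n/r)\big)$\\\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
The attack looks at its instance in random batches of coordinates. Before each batch it learns a few edits that compensate for the fluctuation the batch will cause. We follow $\Phi^{-1}$ of the conditional error probability, as in Eldan's work on Gaussian noise stability \cite{Eld}, and bound its fluctuation by a level-one inequality of the kind used in \cite{KKMO}.

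The edits are proposed by the multiplicative weights rule of \cite{CMS}. Letting an online learner choose the steps of a non-convex search is an idea of Cutkosky, Mehta and Orabona \cite{CMO}. With only $n/\log n$ queries, however, the step size must be so large that the variance term in the usual regret bound has order $\log n$, while the gain we need to certify is a constant. Our key step, Lemma~\ref{lem:regret}, removes that term. The state of the search has a description of length about $\sqrt n$, which is too short to let it correlate with the noise in the weights. Description length plays a similar role in adaptive data analysis \cite{DFH}.

\section{Definitions of Adversarial Risk for Query-Bounded Attacks}

\paragraph{Notation.}
Instances are drawn from a product distribution $D=D_1\times\dots\times D_n$ over finite alphabets of any size. The uniform distribution on $n$ bits is $U_n$, and $\HD$ is Hamming distance. The \emph{error region} of a hypothesis $h$ and a concept $c$ is $\cE=\{x:h(x)\ne c(x)\}$, and $\Risk(h,c)=D(\cE)$. For $p\in[0,1]$ and $\xi\ge0$ put
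\[
I(p)=\Phi'(\Phi^{-1}(p)),\qquad \Psi(p,\xi)=\Phi(\Phi^{-1}(p)+2\xi),
\]
extended by continuity to $p=0,1$.

\begin{definition}[Risk achieved by an attack]
An \emph{attack} $\Att$ is a randomized algorithm that receives $x\gets D$ and outputs an instance $x'$. It may draw unlabeled samples from $D$, and it may make adaptive \emph{queries} of the form ``is $y\in\cE$?''. For real $r\ge0$ let
\[
\Risk^{\Att}_r(h,c)=\Pr[\,x'\in\cE\text{ and }\HD(x,x')\le r\,].
\]
\end{definition}

This is the access model of \cite{MM,EMM}. Every attack satisfies $\Risk^{\Att}_r\le\Risk^{\mathrm{ER}}_r$.

\section{Optimal Query Bounds for Risk and Robustness}

We state the two theorems and derive their consequences first. The proofs of the theorems follow in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}[Main theorem]\label{thm:upper}
For every $\eps\in(0,1)$ there are $C,n_0$ and an attack $\Att$ with the following properties for $n\ge n_0$. The attack draws at most $C$ samples, makes at most $Cn/\ln n$ queries, and performs polynomially many arithmetic operations. For every product distribution $D$, all $h,c$ with $\mu=\Risk(h,c)\ge\eps$, and all $r\ge0$,
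\[
\Risk^{\Att}_r(h,c)\ \ge\ \Phi\Big(\Phi^{-1}(\mu)+\frac{2r}{\sqrt n}\Big)-\eps .
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Let $0<\mu<\mu+\eps<1$. There are $\delta>0$ and $n_0$ such that the following holds for $n\ge n_0$, $D=U_n$ and $\sqrt n\le r\le n/2$. For every attack $\Att$ that makes at most $\delta(n/r)^2/\ln(n/r)$ queries, there are $h,c$ with
\[
\mu\le\Risk(h,c)\le\mu+\eps/2\qquad\text{and}\qquad\Risk^{\Att}_r(h,c)<\mu+\eps .
\]
\end{theorem}

\begin{corollary}[The Hamming ball bound]
For fixed $\eps>0$ and large $n$, there is an attack with $O(n/\ln n)$ queries such that $\Risk^{\Att}_r(h,c)\ge\BS(k+r,\lambda)-\eps$ for all integers $r\ge0$, whenever $\Risk(h,c)=\BS(k,\lambda)\in[\eps,1-\eps]$.
\end{corollary}
\begin{proof}
By the central limit theorem, $\BS(k,\lambda)=\Phi((2k-n)/\sqrt n)+o(1)$ uniformly in $k,\lambda$. With $\mu=\Risk(h,c)$ this gives $(2k-n)/\sqrt n=\Phi^{-1}(\mu)+o(1)$, and hence $\BS(k+r,\lambda)=\Psi(\mu,r/\sqrt n)+o(1)$ uniformly in $r$. Apply Theorem~\ref{thm:upper} with $\eps/2$.
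\end{proof}

The next corollary is the counterpart of the robustness bound of \cite{DMM}. It allows a failure probability $\eps$.

\begin{corollary}[Average perturbation]\label{cor:rob}
For fixed $\eps\in(0,1)$ and large $n$, there is an attack with $O(n/\ln n)$ queries that, whenever $\mu=\Risk(h,c)\in[\eps,1)$, outputs $x'\in\cE$ with probability at least $1-\eps$ and satisfies
\[
\E\,\HD(x,x')\le\Big(\frac{I(\mu)-(1-\mu)\Phi^{-1}(\mu)}2+\eps\Big)\sqrt n .
\]
\end{corollary}
\begin{proof}
Choose $R\ge2$ with $\Psi(\eps,R)\ge1-\eps/2$. Run the attack of Theorem~\ref{thm:upper} with accuracy $\eps/R$, and replace its output by $x$ if it is farther than $R\sqrt n$ from $x$. The success probability is at least $1-\eps$. Moreover
\[
\frac{\E\,\HD(x,x')}{\sqrt n}\le\int_0^R\Big(1-\Psi(\mu,\xi)+\frac\eps R\Big)d\xi\le\eps+\frac12\int_{\Phi^{-1}(\mu)}^\infty(1-\Phi(t))\,dt ,
\]
and the last integral equals $I(\mu)-(1-\mu)\Phi^{-1}(\mu)$.
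\end{proof}

\begin{corollary}[Queries versus perturbations]\label{cor:trade}
Fix $0<\mu<\mu'<1$ and $\xi>\xi^*:=(\Phi^{-1}(\mu')-\Phi^{-1}(\mu))/2$. For large $n$ and all $\xi\sqrt n\le r\le n/2$, the least number of queries that guarantees $\Risk^{\Att}_r(h,c)\ge\mu'$ whenever $\Risk(h,c)\ge\mu$ is
\[
\Theta\Big(\frac{(n/r)^2}{\ln(n/r)}\Big).
\]
This holds whether the attack must work for all product distributions or only for $U_n$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower} with $\eps=\mu'-\mu$ and radius $\max\{r,\sqrt n\}$. For the upper bound, choose $\eps\in(0,\mu]$ with $\Psi(\mu,\xi)-\eps\ge\mu'$, take $n_0\ge3$ from Theorem~\ref{thm:upper}, and let $k=\max\{n_0,\lceil(2\xi n/r)^2\rceil\}$. If $k\ge n$, apply the theorem directly. Otherwise split the coordinates into $k$ blocks of size at most $2n/k$, and apply the theorem with each block as one coordinate. Changing $\xi\sqrt k$ blocks changes at most $2\xi n/\sqrt k\le r$ coordinates. In both cases $O(k/\ln k)$ queries are made.
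\end{proof}

\paragraph{Example.}
For $\mu=0.01$ we have $\xi^*<1.164$ when $\mu'=0.5$, and $\xi^*<2.327$ when $\mu'=0.99$. This gives Table~\ref{tab}. At radius $\xi\sqrt n$ with $\xi<\xi^*$ no number of queries suffices for large $n$, as Hamming balls show. By Corollary~\ref{cor:rob}, the risk can be raised from $0.01$ to any constant below $1$ with fewer than $1.17\sqrt n$ changes on average and $O(n/\ln n)$ queries.

\subsection{Proving Theorem~\ref{thm:upper}}\label{sec:upper}

Until the last step we work with the uniform distribution over a fixed alphabet $[M]$, where $M\ge2$.

\begin{definition}[Edits, scripts and gains]
Let $V$ be a set of $N$ coordinates, let $z$ be uniform in $[M]^V$, and let $f:[M]^V\to[0,1]$. Put
\[
p(f)=\E f(z),\qquad f_i(u)=\E[f(z)\mid z_i=u]-p(f),\qquad\sigma(f)^2=\sum_{i\in V}\E f_i(z_i)^2 .
\]
An \emph{edit} $e=(i,u,v)\in V\times[M]^2$ is the map that changes coordinate $i$ to $v$ if it equals $u$, and does nothing else. There are $N'=M^2N$ edits. A \emph{script} $\rho=e_1\circ\dots\circ e_\ell$ of length $\ell$ is a sequence of edits, acting by composition. With $\chi_e(z)=\mathbf 1[z_i=v]-\mathbf 1[z_i=u]$, the \emph{gain} of $e$ is
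\begin{equation}\label{eq:gain}
a_e(f):=p(f\circ e)-p(f)=\E[f(z)\chi_e(z)]=\frac{f_i(v)-f_i(u)}M .
\end{equation}
A \emph{coin for $f$} takes a point $y$ and returns a fresh random bit with mean $f(y)$.
\end{definition}

The vector $a(f)$ is linear in $f$, and its entries change sign when $u$ and $v$ are exchanged. Each $f_i$ has mean zero, and $\sigma(f)^2\le\mathrm{Var}f\le1/4$. Therefore
\begin{equation}\label{eq:norms}
\|a(f)\|_2=\sqrt2\,\sigma(f)\le1,\qquad\max_{i,u}|f_i(u)|\le M\|a(f)\|_\infty .
\end{equation}

\subsubsection*{Learning a script}

\begin{definition}[The procedure $\mathsf{Search}(f,b,T)$]
Let $b\in(0,1]$ and let $1\le T\le N^{0.01}$ be an integer. Set
\[
m=\Big\lceil\frac{10^6\,T^3N}{\ln N}\Big\rceil,\qquad\tau=\frac{T\sqrt N}m,\qquad\gamma=\frac{bM\sqrt N}m .
\]
Start with the empty script $\rho_0$ and weights $w_0(e)=1/N'$. Write $Z_s=\sum_ew_s(e)$ and $\pi_s=w_s/Z_s$. Step $s=0,1,\dots$ has two parts, which use independent randomness.
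\begin{enumerate}
\item Draw a uniform $z_s$ and toss the coin for $f$ at $\rho_s(z_s)$, obtaining $B_s$. For every edit $e$ put $g_s(e)=B_s\chi_e(z_s)$ and $w_{s+1}(e)=w_s(e)(1+\tau g_s(e))$.
\item With probability $\gamma$, draw $e\gets\pi_s$ and put $\rho_{s+1}=\rho_s\circ e$. Otherwise put $\rho_{s+1}=\rho_s$.
\end{enumerate}
Let $H$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $m$. The procedure stops after $H'=\min\{H,Tm\}$ steps and outputs $\rho_{H'}$.
\end{definition}

The procedure tosses $O(T^4N/\ln N)$ coins. In the next two lemmas $N$ is sufficiently large in terms of $M$ alone; in particular $\tau\le1/3$ and $\gamma\le1$. For the analysis, let the steps run up to time $Tm$ regardless of $H$. For $t\le Tm$ we have
\begin{equation}\label{eq:params}
\tau^2t\le10^{-6}\ln N,\qquad\tau t\le N^{0.52},\qquad\gamma t\le MN^{0.51}.
\end{equation}

Write $a_s=a(f\circ\rho_s)$. By \eqref{eq:gain}, given the past, $g_s$ has mean $a_s$, and step $s$ changes $p(f\circ\rho_s)$ by $\gamma\ip{\pi_s}{a_s}$ in expectation. Also $\ln(Z_{s+1}/Z_s)=\ln(1+\tau\ip{\pi_s}{g_s})\le\tau\ip{\pi_s}{g_s}$. Summing over $s$ gives
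\begin{equation}\label{eq:progress}
\E\,p(f\circ\rho_t)-p(f)\ \ge\ \frac\gamma\tau\,\E\ln Z_t=\frac{bM}T\,\E\ln Z_t .
\end{equation}

Part (a) below is the standard regret estimate. Part (b) is where the factor $\ln N$ in the number of queries is saved.

\begin{lemma}[Regret without the variance term]\label{lem:regret}
Let $t\le Tm$, let $q$ be a fixed probability vector on the edits, and put $\KL(q)=\sum_eq(e)\ln(N'q(e))$.
\begin{enumerate}
\item[(a)] $\E\ln Z_t\ge\tau\sum_{s<t}\ip q{\E a_s}-2\ln N$.
\item[(b)] If $\|q\|_\infty\le N^{-0.9}$, then $\E\ln Z_t\ge\tau\sum_{s<t}\ip q{\E a_s}-\KL(q)-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. For every $e$ it gives $\ln Z_t\ge\ln w_t(e)\ge\tau\sum_{s<t}g_s(e)-\tau^2t-\ln N'$. Averaging over $q$ and taking expectations proves (a).

For (b), we isolate the noise in each weight by setting
\[
L_s(e)=\prod_{l<s}\frac{1+\tau g_l(e)}{1+\tau a_l(e)}=\prod_{l<s}(1+Y_l(e)),\qquad Y_l(e)=\frac{\tau(g_l(e)-a_l(e))}{1+\tau a_l(e)} .
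\]
The $Y_l(e)$ are martingale differences bounded by $3\tau$, and $\ln L_s(e)\le\sum_{l<s}Y_l(e)$. Let $\nu$ be the first time at which some $L_s(e)$ exceeds $N^{0.01}$. The maximal form of Azuma's inequality and \eqref{eq:params} give
\[
\Pr[\nu\le t]\le N'\exp\Big(-\frac{(0.01\ln N)^2}{18\cdot10^{-6}\ln N}\Big)\le N^{-4}.
\]

\emph{The noise is small in each fixed direction.} Fix a nonzero vector $\beta$ indexed by edits. For $s<\nu$, the increment of the martingale $\ip\beta{L_s}$ is $\ip d{g_s}-\ip d{a_s}$, where $d(e)=\tau\beta(e)L_s(e)/(1+\tau a_s(e))$. The vector $d$ is determined by the past, and $\|d\|_2\le2\tau N^{0.01}\|\beta\|_2$. We have $|\ip d{g_s}|\le|\sum_ed(e)\chi_e(z_s)|$. Grouped by coordinates, the last sum has independent terms of mean zero, and the $i$th is bounded by $M(\sum_{u,v}d(i,u,v)^2)^{1/2}$. By Hoeffding's inequality, given the past, $|\ip d{g_s}|$ exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(2M^2\|d\|_2^2))$. Fact~\ref{f:subg} and \eqref{eq:params} now yield
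\begin{equation}\label{eq:direction}
\Pr\big[\nu>t\text{ and }|\ip\beta{L_t-\mathbf 1}|>\lambda\big]\le2\exp\Big(-\frac{\lambda^2}{N^{0.03}\|\beta\|_2^2}\Big).
\end{equation}

\emph{There are few relevant directions.} There are at most $(N'+1)^{N^{0.55}}\le\exp(N^{0.56})$ scripts $\rho$ of length at most $N^{0.55}$. For each of them apply \eqref{eq:direction} with $\beta(e)=q(e)a_e(f\circ\rho)$ and $\lambda=N^{-0.6}$. Here $\|\beta\|_2\le N^{-0.9}$, so each bound is at most $2\exp(-N^{0.57})$. The length of $\rho_t$ is binomial with mean $\gamma t$, and by Chernoff's bound it exceeds $N^{0.55}$ with probability at most $N^{-4}$.

Apply \eqref{eq:direction} also to $\beta=q$ and to $\beta(e)=q(e)\ln(N'q(e))$, with $\lambda=N^{-0.3}$. Both vectors have $\|\beta\|_2^2\le N^{-0.88}$. Indeed, for the second one, entries with $N'q(e)\ge1$ contribute at most $N^{-0.9}\ln^2N'$, and every other entry is at most $1/N'$ in absolute value.

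Let $\tilde q(e)=q(e)L_t(e)$ and $\Lambda=\sum_e\tilde q(e)$. We conclude that with probability at least $1-N^{-3}$,
\begin{equation}\label{eq:good}
|\Lambda-1|\le N^{-0.3},\quad\Big|\sum_e\tilde q(e)\ln(N'q(e))-\KL(q)\Big|\le N^{-0.3},\quad\max_{s<t}|\ip{\tilde q-q}{a_s}|\le N^{-0.6},
\end{equation}
and $\|\tilde q\|_\infty\le N^{-0.89}$.

\emph{Comparing with $\tilde q$.} Jensen's inequality for the distribution $\tilde q/\Lambda$ gives
\[
\ln Z_t\ge\ln\Lambda+\frac1\Lambda\sum_{e:\,q(e)>0}\tilde q(e)\ln\frac{w_t(e)}{\tilde q(e)},
\qquad\text{where}\quad
\ln\frac{w_t(e)}{\tilde q(e)}=\sum_{s<t}\ln(1+\tau a_s(e))-\ln(N'q(e)).
\]
Put $W=\tau\sum_{s<t}\ip q{a_s}-\KL(q)$. On the event just described, the sum over $e$ is at least
\[
W-\tau tN^{-0.6}-\tau^2tN^{-0.89}-N^{-0.3}=W-o(1),
\]
by \eqref{eq:good} and $\|a_s\|_2\le1$. We always have $|W|\le\tau t\|q\|_2+\ln N'\le2N^{0.07}$, so division by $\Lambda$ costs only $o(1)$. Thus $\ln Z_t\ge W-o(1)$ on this event. Off the event we use $\ln Z_t\ge t\ln(1-\tau)\ge W-3N^{0.52}$. Taking expectations proves (b).
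\end{proof}

\begin{lemma}[What the search gains]\label{lem:search}
Let $\rho$ be the output of $\mathsf{Search}(f,b,T)$ and let $F=\E[f\circ\rho]$, a function on $[M]^V$. For a constant $C$ depending only on $M$,
\[
p(F)\ge p(f)+2b\,\sigma(F)-\frac{Cb}T,\qquad\|a(F)\|_\infty\le\frac1T+\frac{1/b+2\ln N}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $F^\circ=\sum_{s<Tm}\Pr[H=s]\,\E[f\circ\rho_s]$ and $\bar a=a(F^\circ)$. Since $\Pr[H\ge Tm]\le1/T$, the function $F-F^\circ$ takes values in $[0,1/T]$. By \eqref{eq:norms},
\begin{equation}\label{eq:trunc}
\|a(F)-\bar a\|_2\le1/T .
\end{equation}
The geometric distribution satisfies $\Pr[H>s]=m\Pr[H=s]$, so $\sum_s\Pr[H'>s]\,\E a_s=m\bar a$. Note that $\bar a$ is not random, so the vector $q$ in Lemma~\ref{lem:regret} may depend on it.

Put $\Xi=\E\ln Z_{H'}$. Averaging \eqref{eq:progress} and Lemma~\ref{lem:regret} over $t=H'$ gives
\begin{align}
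p(F)-p(f)&\ge(bM/T)\,\Xi,\label{eq:s1}\\
\Xi&\ge T\sqrt N\,\|\bar a\|_\infty-2\ln N,\label{eq:s2}\\
\Xi&\ge T\sqrt N\,\ip q{\bar a}-\KL(q)-1\qquad\text{if }\|q\|_\infty\le N^{-0.9}.\label{eq:s3}
\end{align}
As $p(F)-p(f)\le1$, the second assertion follows from \eqref{eq:trunc}, \eqref{eq:s1} and \eqref{eq:s2}.

For the first assertion let $\alpha_i=\max_{u,v}\bar a(i,u,v)\ge0$. Then $\|\alpha\|_\infty=\|\bar a\|_\infty$ and $\|\alpha\|_2\le1$. We claim that
\begin{equation}\label{eq:claim}
\Xi\ge T\|\alpha\|_2-3-2\ln M .
\end{equation}

\emph{Case 1: $\|\alpha\|_\infty\ge3\ln N/\sqrt N$.} Then \eqref{eq:s2} gives $\Xi\ge T$.

\emph{Case 2: $T\|\alpha\|_2\le2$.} The uniform $q$ has $\ip q{\bar a}=\KL(q)=0$, so \eqref{eq:s3} gives $\Xi\ge-1$.

\emph{Case 3: neither of these holds.} For each $i$, let $q$ put mass $\alpha_i/\|\alpha\|_1$ on an edit attaining $\alpha_i$. Then
\[
\|q\|_\infty\le\frac{\|\alpha\|_\infty^2}{\|\alpha\|_2^2}\le\frac{9T^2\ln^2N}{4N}\le N^{-0.9}.
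\]
Put $R=\sqrt N\|\alpha\|_2/\|\alpha\|_1\ge1$. By Jensen's inequality, $\KL(q)\le\ln(N'\|q\|_2^2)=2\ln M+2\ln R$. On the other hand,
\[
T\sqrt N\ip q{\bar a}=RT\|\alpha\|_2\ge T\|\alpha\|_2+2(R-1)\ge T\|\alpha\|_2+2\ln R .
\]
So \eqref{eq:s3} gives \eqref{eq:claim} in this case too.

Finally, $F^\circ_i$ takes values in an interval of length $M\alpha_i$, so its variance is at most $M^2\alpha_i^2/4$. Hence $M\|\alpha\|_2\ge2\sigma(F^\circ)\ge2\sigma(F)-2/T$. Combine this with \eqref{eq:s1} and \eqref{eq:claim}.
\end{proof}

\subsubsection*{Revealing a batch of coordinates}

For $\xi>0$ and $\theta\in(0,1/2)$ define a potential on $[0,1]$ by
\[
G(p)=\Psi(\tilde p,\xi),\qquad\tilde p=\theta+(1-2\theta)p .
\]
It has three bounded derivatives. Direct calculation gives $G'(p)=(1-2\theta)\exp(-2\xi\Phi^{-1}(\tilde p)-2\xi^2)$ and $G''(p)=-2\xi(1-2\theta)G'(p)/I(\tilde p)$. So $G$ is increasing and concave. Since $\tilde p$ lies between $p$ and $1/2$, we have $I(\tilde p)\ge I(p)$, and therefore
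\begin{equation}\label{eq:G}
|G''(p)|\,I(p)\le2\xi\,G'(p).
\end{equation}

\begin{lemma}[What a batch loses]\label{lem:reveal}
Let $f:[M]^V\to[0,1]$, $p=p(f)$ and $\sigma=\sigma(f)$. Let $S\subseteq V$ be a uniformly random set of size $\eta N$, and let $f'$ be obtained from $f$ by fixing the coordinates in $S$ to uniform values. For a constant $C$ depending only on $M,\xi,\theta$,
\[
\E\,G(p(f'))\ge G(p)-\xi\eta\,G'(p)\,\sigma-C\big(\eta^{3/2}+\eta\|a(f)\|_\infty\big).
\]
\end{lemma}
\begin{proof}
Let $B=M\|a(f)\|_\infty$, which bounds every $|f_i|$. We first show that
\begin{equation}\label{eq:level1}
\sigma^2\le I(p)\,\sigma+B .
\end{equation}
We may assume $\sigma>0$. Let $X=\sum_if_i(z_i)$, so that $\sigma^2=\E[f(z)X]$. By Fact~\ref{f:clt} we can couple $z$ with a standard normal $\Gamma$ so that $\E|X-\sigma\Gamma|\le B$. Among $[0,1]$-valued variables of mean $p$, the expected product with $\Gamma$ is largest for the indicator of an upper tail of $\Gamma$, where it equals $I(p)$. This proves \eqref{eq:level1}.

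Write $\Delta=p(f')-p=\Delta_1+\Delta_2$, where $\Delta_1=\sum_{i\in S}f_i(z_i)$. A set $U$ lies in $S$ with probability at most $\eta^{|U|}$. Fact~\ref{f:es} therefore gives
\[
\E\Delta=0,\qquad\E\Delta_1^2=\eta\sigma^2,\qquad\E\Delta_2^2\le\eta^2,\qquad\E\Delta_1\Delta_2=0 .
\]
With $v_i=\E f_i(z_i)^2\le B^2$ we have
\[
\E\Delta_1^4\le\E\Big[3\Big(\sum_{i\in S}v_i\Big)^2+B^2\sum_{i\in S}v_i\Big]\le3\eta^2\sigma^4+4\eta B^2\sigma^2\le\eta^2+\eta B^2 .
\]
By Cauchy--Schwarz, $\E|\Delta_1|^3\le\eta^{3/2}+\eta B$. Since $|\Delta|\le1$, considering which of $|\Delta_1|,|\Delta_2|$ is larger shows that $|\Delta|^3\le8|\Delta_1|^3+4\Delta_2^2$. Taylor's theorem now gives
\[
\E\,G(p+\Delta)\ge G(p)-\tfrac12|G''(p)|\,\eta\sigma^2-C(\eta^{3/2}+\eta B).
\]
Apply \eqref{eq:level1} and then \eqref{eq:G}.
\end{proof}

\subsubsection*{The attack}

With $b=\xi\eta/2$, the gain in Lemma~\ref{lem:search} cancels the main loss in Lemma~\ref{lem:reveal}. Alternating the two steps gives the following.

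\begin{proposition}\label{prop}
Fix $M\ge2$, $\xi>0$ and $\delta\in(0,1)$. For large $n$ there is an algorithm with $O(n/\ln n)$ queries and polynomially many operations that does the following. For every $\cE\subseteq[M]^n$ of density $\mu$, given a uniform $x$, it finds a point of $\cE$ within distance $(\xi+\delta)\sqrt n$ of $x$ with probability at least $\Psi(\mu,\xi)-\delta$.
\end{proposition}
\begin{proof}
Choose $\theta$ so small that $G(\theta)\le\delta/4$ and $G(p)\ge\Psi(p,\xi)-\delta/4$ for all $p$. Below, $C$ denotes constants depending only on $M,\xi,\delta,\theta$. We take an integer $J$ large in terms of these, and then take $n$ large.

\paragraph{The algorithm.}
Stages are numbered $j=J,J+1,\dots$. Start with $V_J=[n]$ and $f^{(J)}=\mathbf 1_{\cE}$. While $N_j=|V_j|\ge n^{1/3}$, put
\[
\eta_j=\frac{\lceil j^{-3/4}N_j\rceil}{N_j},\qquad b_j=\frac{\xi\eta_j}2,\qquad T_j=\lceil1/\eta_j\rceil,\qquad K_j=\lceil\eta_j^{-3}\rceil,
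\]
and perform the following two steps.
\begin{enumerate}
\item Run $\mathsf{Search}(f^{(j)},b_j,T_j)$ independently $K_j$ times. Let $\widehat F^{(j)}$ be the average of $f^{(j)}\circ\rho$ over the $K_j$ resulting scripts $\rho$.
\item Choose a uniformly random $S_j\subseteq V_j$ of size $\eta_jN_j$, and put $V_{j+1}=V_j\setminus S_j$. Let $f^{(j+1)}$ be $\widehat F^{(j)}$ with the coordinates in $S_j$ fixed to their values in $x$.
\end{enumerate}
These functions are represented implicitly. Let $\rho^{(l)}$ be a uniform choice among the scripts of stage $l$, made independently for each $l$. By induction on $j$,
\begin{equation}\label{eq:unroll}
f^{(j)}(z)=\Pr\big[\rho^{(J)}\circ\dots\circ\rho^{(j-1)}(x_{[n]\setminus V_j},z)\in\cE\big],
\end{equation}
where the probability is over these choices only. So a coin for $f^{(j)}$ costs one query.

Let $j^*$ be the first index with $N_{j^*}<n^{1/3}$, and let $p^*=p(f^{(j^*)})$. A \emph{candidate} is the random point in \eqref{eq:unroll} for $j=j^*$ and a fresh uniform $z$. Draw and query $\lceil(2/\theta)\ln(4/\delta)\rceil$ independent candidates. Output one that lies in $\cE$ and within distance $(\xi+\delta)\sqrt n$ of $x$, if there is one.

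The values $x_{V_j}$ are not used before the second step of stage $j$. They are therefore uniform and independent of everything computed up to that point.

\paragraph{The number of queries.}
The numbers $N_j$ are deterministic, and
\[
N_j\le n\exp\Big(-\sum_{l=J}^{j-1}l^{-3/4}\Big)\le n\exp(4J^{1/4}-4j^{1/4}).
\]
Thus $j^*=O(\ln^4n)$. In every stage $j^{-3/4}\le\eta_j\le2j^{-3/4}$, $b_j\le1$ and $T_j\le N_j^{0.01}$, so the calls to $\mathsf{Search}$ are legitimate. Stage $j$ makes $O(K_jT_j^4N_j/\ln N_j)=O(j^{21/4}N_j/\ln n)$ queries. The sum over $j$ is $O(n/\ln n)$, with a constant depending on $J$. The work per query is polynomial.

\paragraph{Candidates lie in $\cE$ often enough.}
Condition on the history before stage $j$ and drop the index $j$. Let $F$ be as in Lemma~\ref{lem:search}, and put
\[
\zeta=|p(\widehat F)-p(F)|+\|a(\widehat F)-a(F)\|_2 .
\]
Each of the two terms is the error of an average of $K$ independent samples of norm at most $1$. Hence $\E\zeta\le2K^{-1/2}\le2\eta^{3/2}$. Since $N\ge n^{1/3}$ and $1/\eta=O(\ln^3n)$, Lemma~\ref{lem:search} gives $\E\|a(\widehat F)\|_\infty\le C\eta$ and
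\[
p(\widehat F)-p(f)\ge\xi\eta\,\sigma(\widehat F)-C(\eta^2+\zeta).
\]
As $G$ is concave and $0\le G'\le C$,
\[
G(p(\widehat F))-G(p(f))\ge G'(p(\widehat F))\big(p(\widehat F)-p(f)\big)\ge\xi\eta\,G'(p(\widehat F))\,\sigma(\widehat F)-C(\eta^2+\zeta).
\]
Now apply Lemma~\ref{lem:reveal} to $\widehat F$. The terms containing $\sigma(\widehat F)$ cancel, leaving
\[
\E\,G(p(f^{(j+1)}))\ge\E\,G(p(f^{(j)}))-C\eta_j^{3/2}.
\]
We have $\sum_j\eta_j^{3/2}=O(J^{-1/8})$, so $\E\,G(p^*)\ge G(\mu)-\delta/8$ for large $J$. Since $G(p)\le\delta/4+\mathbf 1[p>\theta]$,
\begin{equation}\label{eq:alive}
\Pr[p^*>\theta]\ge\Psi(\mu,\xi)-5\delta/8 .
\end{equation}

\paragraph{Candidates are close to $x$.}
Consider one candidate $y$, built from scripts $\rho^{(j)}$. Let $A_j$ be the number of $i\in V_j$ such that $\rho^{(j)}$ contains an edit of the form $(i,x_i,v)$. A coordinate that starts with the value $x_i$ can leave it only through such an edit. Hence $\HD(x,y)\le n^{1/3}+\sum_jA_j$.

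In the run of $\mathsf{Search}$ that produced $\rho^{(j)}$, continue the tosses of probability $\gamma$ up to the untruncated time $H$, and let $P_j$ be the number of successes. Then $P_j$ is at least the length of $\rho^{(j)}$. The $P_j$ are independent, with
\[
\E P_j=\gamma m=Mb_j\sqrt{N_j},\qquad\mathrm{Var}P_j=\E P_j+(\E P_j)^2 .
\]
Because $\eta_j\sqrt{N_j}/2\le\sqrt{N_j}-\sqrt{N_{j+1}}$, the sum $\sum_jP_j/M$ has mean at most $\xi\sqrt n$. Its variance is at most $\xi\sqrt n+\xi^2n\sum_j\eta_j^2\le C(\sqrt n+nJ^{-1/2})$.

Given $\rho^{(j)}$ and $P_j$, the values $x_{V_j}$ are uniform. So $A_j$ is a sum of independent indicators with total mean at most $P_j/M$, and
\[
\E\max\{A_j-P_j/M,\,0\}\le(\E P_j/M)^{1/2}\le n^{1/4}.
\]
There are $O(\ln^4n)$ stages. The inequalities of Chebyshev and Markov thus give
\[
\Pr[\HD(x,y)>(\xi+\delta)\sqrt n]\le CJ^{-1/2}+o(1)\le\delta\theta/16 .
\]

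Finally, condition on $x$ and on all the stages. Except with probability $\delta/8$, the conditional probability that a candidate is too far from $x$ is at most $\theta/2$. The conditional probability that it lies in $\cE$ is $p^*$. If moreover $p^*>\theta$, each candidate is acceptable with probability at least $\theta/2$, and all of them fail with probability at most $\delta/4$. Together with \eqref{eq:alive}, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $R>0$ with $\Psi(\eps,R)\ge1-\eps/4$. By uniform continuity, choose $\delta\in(0,\eps/4]$ so that on $[0,1]\times[0,R]$ the value of $\Psi$ changes by at most $\eps/4$ when both arguments change by at most $2\delta$. Let $M=\lceil1/(\eps\delta^2)\rceil$.

Given $x\gets D$, draw $M-1$ more samples from $D$. For each $i$ independently, choose a uniform position $\hat x_i\in[M]$. Form a list $\ell_i(1),\dots,\ell_i(M)$ with $x_i$ in that position and the $i$th coordinates of the other samples in the remaining positions. Define $\ell(z)=(\ell_i(z_i))_{i\le n}$. Then $\ell(\hat x)=x$, and $\ell$ does not increase Hamming distances. The point $\hat x$ is uniform in $[M]^n$ and independent of $\ell$.

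Let $\hat\mu$ be the density of $\ell^{-1}(\cE)$, so that $\E\hat\mu=\mu$. For independent uniform $z,z'$, the point $\ell(z')$ is distributed as if each coordinate of $\ell(z)$ were kept with probability $1/M$ and resampled otherwise. Fact~\ref{f:es} gives $\mathrm{Var}\,\hat\mu\le1/(4M)$. Hence $|\hat\mu-\mu|\le\delta$ except with probability $\eps/4$.

The attack queries $x$, and runs Proposition~\ref{prop} on $\ell^{-1}(\cE)$ and $\hat x$ for each $\xi\in\{\delta,2\delta,\dots\}\cap[0,R]$. It maps the results back through $\ell$ and outputs the point of $\cE$ nearest to $x$ among those found, or $x$ if none was found. It makes $O(n/\ln n)$ queries in total.

Fix $r$ and put $\xi_0=\min\{r/\sqrt n,R\}$. If $\xi_0\ge2\delta$, consider a run with $\xi\in[\xi_0-2\delta,\xi_0-\delta]$. Otherwise put $\xi=0$ and consider the query to $x$. In either case, given $\ell$, a point of $\cE$ within distance $r$ is found with probability at least $\Psi(\hat\mu,\xi)-\delta$. Therefore
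\[
\Risk^{\Att}_r(h,c)\ge\Psi(\mu,\xi_0)-3\eps/4\ge\Psi(\mu,r/\sqrt n)-\eps .\qedhere
\]
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}\label{sec:lower}

The hard error region is a halfspace with a hidden normal vector and a random, blurred boundary. As in Assouad's method, we bound what the queries reveal about each coordinate of the normal. High moments are needed, because the attack can choose the coordinates about which it happened to learn most.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Identify the cube with $\{\pm1\}^n$. Constants $C$ depend only on $\mu$ and $\eps$. Let the attack make at most $Q-1\le\delta(n/r)^2/\ln(n/r)$ queries. We may assume that its output always satisfies $\HD(x,x')\le r$. We let it query $x'$ at the end, and we discard repeated queries, so at most $Q$ queries are made.

\paragraph{The error region.}
Define $u_0<u_1<u_2$ by $\Phi(-u_k)=\mu+(3-k)\eps/8$, and let $\zeta=\eps/(16Q)$. Let $\psi_0(t)=t^4/(t^4+(1-t)^4)$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put
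\[
\psi(u)=\zeta+(1-2\zeta)\,\psi_0\Big(\frac{u-u_1}{u_2-u_1}\Big).
\]
Since $|\psi_0'|\le256\min\{\psi_0,1-\psi_0\}^{3/4}$, both $\psi^{1/4}$ and $(1-\psi)^{1/4}$ are $C$-Lipschitz.

Choose $s\in\{\pm1\}^n$ uniformly, and put each $y$ into $\cE$ independently with probability $\psi(\ip sy/\sqrt n)$. Take $c=0$ and $h=\mathbf 1_{\cE}$. The expected density of $\cE$ does not depend on $s$. By the central limit theorem it lies between $\mu+\eps/16-o(1)$ and $\mu+5\eps/16+o(1)$. The variance of the density is at most $2^{-n}$, so $\Risk(h,c)\in[\mu,\mu+\eps/2]$ with probability $1-o(1)$. By averaging, it suffices to prove that
\begin{equation}\label{eq:lowgoal}
\Pr[x'\in\cE]\le\mu+\eps/2+o(1),
\end{equation}
where the probability includes the choice of $\cE$.

If $Q=1$, then $x'$ is independent of $\cE$, and $\Pr[x'\in\cE]$ is the expected density. So assume $Q\ge2$. Then $r/n\le C\sqrt\delta$. For small $\delta$ we have $\kappa:=\ln(n/r)\ge1$ and $Q\le2\delta(n/r)^2/\kappa\le n$.

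\paragraph{What the queries reveal about one coordinate.}
Let $\mathcal T$ be the transcript, consisting of $x$, the attack's randomness and the answers. Let $\Lambda_i$ be the log-likelihood ratio of $\mathcal T$ under $s$ and under $s$ with coordinate $i$ flipped. It is a sum of at most $Q$ terms $X_t=\ln(P/P')$, where $P$ and $P'$ are the two probabilities of the $t$th observed answer. We have $P\ge\zeta$ and $|P^{1/4}-P'^{1/4}|\le C/\sqrt n$. Hence
\[
|X_t|\le\frac{CP^{-1/4}}{\sqrt n}\le\frac{CQ^{1/4}}{\sqrt n}=o(1).
\]
Condition on $s$ and the past. Summing over the two possible answers gives $\E X_t^2\le C/n$. Also $\E\exp(-X_t)=1$, which implies $|\E X_t|\le\E X_t^2$. By Fact~\ref{f:freed}, the bounds on $Q$, and $\kappa\le\sqrt{n/r}$,
\[
(\E|\Lambda_i|^\kappa)^{1/\kappa}\le C\Big(\frac Qn+\sqrt{\frac{\kappa Q}n}+\frac{\kappa Q^{1/4}}{\sqrt n}\Big)\le C\delta^{1/4}\frac{\sqrt n}r .
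\]
Bayes' rule gives $|\E[s_i\mid\mathcal T,(s_l)_{l\ne i}]|=|\tanh(\Lambda_i/2)|\le|\Lambda_i|$. By Jensen's inequality, the same moment bound holds for $m_i=\E[s_i\mid\mathcal T,s_1,\dots,s_{i-1}]$.

\paragraph{The perturbation makes little progress.}
The vector $d=x'-x$ is determined by $\mathcal T$ and has at most $r$ nonzero entries, each equal to $\pm2$. Given $\mathcal T$, the terms $d_i(s_i-m_i)$ are martingale differences, so their sum has second moment at most $4r$. Using H\"older's inequality for $\sum_id_im_i$, and $(n/r)^{1/\kappa}<3$, we get
\[
\E|\ip sd|\le2\sqrt r+2r^{1-1/\kappa}\Big(\sum_i\E|m_i|^\kappa\Big)^{1/\kappa}\le C\delta^{1/4}\sqrt n .
\]
If $x'\in\cE$, at least one of the following events occurs.
\begin{itemize}
\item Some query $y$ with $\ip sy\le u_1\sqrt n$ is answered ``yes''. This has probability at most $Q\zeta=\eps/16$.
\item $\ip sx>u_0\sqrt n$. This has probability $\mu+3\eps/8+o(1)$.
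\item $\ip sd>(u_1-u_0)\sqrt n$. For small $\delta$ this has probability at most $\eps/16$, by Markov's inequality.
\end{itemize}
Adding the three bounds proves \eqref{eq:lowgoal}.
\end{proof}

\section{Conclusions}

At constant initial risk, the adversarial risk that isoperimetry guarantees can be realized with fewer queries than the instance has coordinates. For perturbations of order $\sqrt n$, the transition occurs at $n/\log n$ queries. Far below this number no constant increase of the risk can be guaranteed, and a large constant multiple of it attains the bound of \cite{DMM} to any fixed accuracy.

We have not determined the best dependence on the accuracy, or the query complexity when the initial risk tends to zero. It would also be interesting to know whether the failure probability in Corollary~\ref{cor:rob} can be made polynomially small with $O(n/\log n)$ queries, and whether sublinear attacks exist for distributions with weakly dependent coordinates.

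\begin{thebibliography}{EGMM21}\small
\bibitem[BEMN25]{BEMN} S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. ISAAC 2025. arXiv:2509.21502.
\bibitem[CMO23]{CMO} A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML 2023. arXiv:2302.03775.
\bibitem[CMS07]{CMS} N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.
\bibitem[DFH+15]{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NIPS 2015.
\bibitem[DMM18]{DMM} D. I. Diochnos, S. Mahloujifar, M. Mahmoody. Adversarial risk and robustness: general definitions and implications for the uniform distribution. NeurIPS 2018. Full version arXiv:1810.12272.
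\bibitem[EGMM21]{EGMM} O. Etesami, J. Gao, S. Mahloujifar, M. Mahmoody. Polynomial-time targeted attacks on coin tossing for any number of corruptions. TCC 2021. IACR ePrint 2021/1464.
\bibitem[Eld15]{Eld} R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. \emph{Invent. Math.} 201, 2015.
\bibitem[EMM20]{EMM} O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA 2020. arXiv:1907.05401.
\bibitem[Fre75]{Fre} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem[Gol10]{Gol} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38, 2010.
\bibitem[GU21]{GU} G. G{\l}uch, R. Urbanke. Query complexity of adversarial attacks. ICML 2021. arXiv:2010.01039.
\bibitem[Har66]{Har66} L. H. Harper. Optimal numberings and isoperimetric problems on graphs. \emph{J. Combin. Theory} 1, 1966.
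\bibitem[Har99]{Har99} L. H. Harper. On an isoperimetric problem for Hamming graphs. \emph{Discrete Appl. Math.} 95, 1999.
\bibitem[KKMO07]{KKMO} S. Khot, G. Kindler, E. Mossel, R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37, 2007.
\bibitem[MDM19]{MDM} S. Mahloujifar, D. I. Diochnos, M. Mahmoody. The curse of concentration in robust learning: evasion and poisoning attacks from concentration of measure. AAAI 2019. arXiv:1809.03063.
\bibitem[MM19]{MM} S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? ALT 2019. arXiv:1810.01407.
\bibitem[O'D14]{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[SZS+14]{SZS} C. Szegedy et al. Intriguing properties of neural networks. ICLR 2014.
\bibitem[Ver18]{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
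\end{thebibliography}

\appendix
\section{Some Useful Facts}

Here $C_0$ denotes an absolute constant.

\begin{fact}[Orthogonal decomposition; {\cite[Chapter 8]{OD}}]\label{f:es}
A real function $f$ on a finite product probability space is a sum of orthogonal functions $f_U$, one for each set $U$ of coordinates, such that $\E[f\mid z_S]=\sum_{U\subseteq S}f_U$ for all $S$. If $z'$ is obtained from $z$ by independently keeping each coordinate with probability $\lambda$ and resampling it otherwise, then $\E[f(z)f(z')]=\sum_U\lambda^{|U|}\E f_U^2$.
\end{fact}

\begin{fact}[Mean central limit theorem; \cite{Gol}]\label{f:clt}
Let $X=\sum_iX_i$ be a sum of independent variables of mean zero, with variance $\sigma^2>0$. There is a coupling of $X$ with a standard normal $\Gamma$ such that $\E|X-\sigma\Gamma|\le\sigma^{-2}\sum_i\E|X_i|^3$.
\end{fact}

\begin{fact}\label{f:subg}
Let $X_1,\dots,X_t$ be adapted to a filtration $(\mathcal F_s)$, with $\Pr[|X_s|>\lambda\mid\mathcal F_{s-1}]\le2\exp(-\lambda^2/B^2)$ for all $\lambda>0$. Then for all $\lambda>0$,
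\[
\Pr\Big[\Big|\sum_s(X_s-\E[X_s\mid\mathcal F_{s-1}])\Big|>\lambda\Big]\le2\exp\Big(-\frac{\lambda^2}{C_0tB^2}\Big).
\]
\end{fact}
\begin{proof}
Each centered term has conditional moment generating function at most $\exp(O(B^2y^2))$ at every real $y$ \cite[Sections 2.5--2.6]{Ver}. Multiply these bounds and apply Markov's inequality.
\end{proof}

\begin{fact}\label{f:freed}
Let $X$ be a sum of martingale differences bounded by $B$, whose conditional variances always add up to at most $v$. Then $(\E|X|^\kappa)^{1/\kappa}\le C_0(\sqrt{\kappa v}+\kappa B)$ for all $\kappa\ge1$.
\end{fact}
\begin{proof}
Integrate Freedman's inequality \cite{Fre}, which gives $\Pr[|X|>\lambda]\le2\exp(-\lambda^2/(2v+2B\lambda))$.
\end{proof}

\end{document}
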